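# Generic Inducibility in Stackelberg Games with Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic tie-breaking in Stackelberg games is usually justified by a theorem of von Stengel and Zamir: the optimistic and pessimistic values agree in generic games. We determine when this justification survives if the players evaluate rewards over $K$ environmental samples with convex-risk utilities. We associate an integer $r$, the curvature rank, with the follower's utility. When the players have $n_L,n_F\ge2$ actions, the optimistic equilibrium is inducible in Baire-generic games if and only if the leader is risk-neutral or $n_F\le r+1$. In every other case, the two values differ on an open set of games. The rank is $0$ for CVaR, $K-2$ for mean–standard deviation, and $K-1$ for entropic utility.

For an entropic follower we prove more. If $K\ge n_F$, almost every game has a unique response at the optimal commitment, whereas uniqueness at every commitment in almost every game requires $K\ge n_L+n_F-2$. For every $K$, the pessimistic value of almost every game equals the optimistic value restricted to responses that use at most $K$ actions.

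## 1 Introduction

Algorithms for optimal commitment typically let the follower break ties in the leader's favor (Conitzer and Sandholm, 2006). This convention is harmless in almost every bimatrix game, because the leader can make the preferred response unique by moving the commitment slightly (von Stengel and Zamir, 2004, 2010).

Sinha (2026) introduced Convex-risk Utilities based Stackelberg Games (CUSGs), in which each player applies a convex-risk utility to a reward that depends on one of $K$ samples. That work gives examples in which the optimistic response cannot be induced. It then restores inducibility under two conditions, *strict concavity modulo translations* and *active-tie independence*. The examples, however, are built from specially chosen payoffs, and the conditions are only sufficient. We ask: *for which risk attitudes and game sizes is noninducibility an accident of the payoffs, and for which does it survive every small perturbation?*

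Our main result answers this for every pair of convex-risk utilities and all $n_L,n_F\ge2$ (Theorem 1). Inducibility is generic, in the sense of Baire category, exactly when the leader is risk-neutral or $n_F\le r+1$, where $r$ is the *curvature rank* of the follower's utility. For standard utilities, "generic" can be replaced by "almost every." Neither of the two earlier conditions is necessary. For instance, mean–standard deviation is coherent and hence not strictly concave, yet it needs only one more sample than entropic utility.

We then study followers that are strictly concave modulo translations. When $K\ge n_F$, a single algebraic condition on the payoffs makes every best response inducible for all such utilities at once (Theorem 2). Together with Theorem 3, this yields three regimes for an entropic follower and a leader who is not risk-neutral.

| Number of samples | Unique response at every commitment | Unique response at the optimum | Optimistic value equals pessimistic value |
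|---|---|---|---|
| $K\ge n_L+n_F-2$ | almost every game | almost every game | almost every game |
| $n_F\le K<n_L+n_F-2$ | fails on an open set | almost every game | almost every game |
| $K<n_F$ | fails on an open set | fails on an open set | fails on an open set |

Finally, we draw two computational consequences for almost every game with an entropic follower. The pessimistic value is obtained by adding one cardinality constraint to the optimistic program (Corollary 1). If $K\ge n_F$, global optimization of the entropy-smoothed objective converges to the Stackelberg value without active-tie independence (Corollary 2).

## 2 Related Work

**Tie-Breaking in Stackelberg Games.** The generic equality of values proved by von Stengel and Zamir (2004, 2010) corresponds to $K=1$. Guo et al. (2019) show that inducibility can fail in security games with resource constraints, and Fikioris et al. (2026) prove generic equality for a budget-constrained follower. Bulinski et al. (2026) show that, in almost every bimatrix game, a mixed optimal commitment leaves the follower with a tie that matters to the leader. Theorem 3 shows that an entropic follower with enough samples behaves in the opposite way. In these works the leader's utility is linear in the response. The closest work is Sinha (2026), whose model and definition of inducibility we adopt.

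**Genericity in Optimization.** Linear perturbations make optimality conditions regular for almost every parameter (Spingarn and Rockafellar, 1979). Jongen and Shikhman (2012) and Allende and Still (2013) study smooth bilevel programs that are generic in a function space. Jiang et al. (2026) show that regularity at every upper-level decision can fail robustly. In our setting the utilities are fixed and may be nonsmooth, and only finitely many payoffs vary. We borrow a category argument in the style of Fort (1951), the parametrization of Minty (1962), a theorem of Anderson and Klee (1952), and Cayley's notion of a degenerate tensor (Gelfand et al., 1994).

## 3 Preliminaries and Model

**Convex-Risk Utilities.** A random reward is a vector $z\in\mathbb R^K$, where sample $k$ has probability $p_k>0$. A convex-risk utility $\rho$ is concave and monotone, with $\rho(0)=0$ and $\rho(z+c\mathbf 1)=\rho(z)+c$. It is $1$-Lipschitz in the maximum norm and has a representation
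$$\rho(z)=\min_{q\in\Delta_K}\{q\cdot z+\alpha(q)\}$$
(Föllmer and Schied, 2002). The minimizers form the superdifferential $\partial\rho(z)$. The *contact set*
$$C(q)=\{z\in\mathbb R^K:q\in\partial\rho(z)\}$$
is convex and invariant under adding constants, and $\rho$ is affine on it with slope $q$.

We call $\rho$ *risk-neutral* if it is affine on $(0,1)^K$. It is *strictly concave modulo translations* if it is strictly concave on every segment not parallel to $\mathbf 1$. In that case each nonempty $C(q)$ is a line parallel to $\mathbf 1$. Entropic utility $-\theta^{-1}\log\sum_kp_ke^{-\theta z_k}$, with $\theta>0$, has this property (Sinha, 2026, Lemma 1).

**CUSGs.** The players have $n_L,n_F\ge2$ actions and mixed strategies $x\in\Delta_L$ and $y\in\Delta_F$. Leader action $i$ determines payoff matrices $A_i,B_i\in(0,1)^{K\times n_F}$ for the follower and the leader. Write $A(x)=\sum_ix_iA_i$ and $B(x)=\sum_ix_iB_i$. The utilities are
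$$U_F(x,y)=\rho_F(A(x)y),\qquad U_L(x,y)=\rho_L(B(x)y).$$
For a matrix $A$, let $R(A)=\arg\max_y\rho_F(Ay)$, so that $BR(x)=R(A(x))$. The optimistic and pessimistic values are
$$V^+=\max_x\max_{y\in BR(x)}U_L(x,y),\qquad V^-=\sup_x\min_{y\in BR(x)}U_L(x,y).$$
An *optimistic pair* is a pair $(x,y)$ with $y\in BR(x)$ that attains $V^+$.

A pair is *inducible* if it lies in the closure of $\{(x,y):BR(x)=\{y\}\}$. This is equivalent to the definition in Sinha (2026). Every inducible pair satisfies $U_L(x,y)\le V^-$, so an inducible optimistic pair gives $V^+=V^-$.

**Best Responses.** We write $T_S$ for the vectors that are supported on $S$ and sum to zero, and $T$ for $T_S$ when $S$ contains all follower actions. We use three facts.

- **(R1)** The set $R(A)$ is nonempty, compact and convex, and $R$ has a closed graph. Hence $\{A:R(A)\subseteq Y\}$ is open whenever $Y$ is relatively open.
- **(R2)** Let $J(A,q)=\arg\max_j(A^\top q)_j$. By first-order optimality, $y\in R(A)$ if and only if some $q\in\partial\rho_F(Ay)$ has $\operatorname{supp}y\subseteq J(A,q)$. We call such a $q$ a *certificate*. Limits of certificates are certificates. Any one certificate determines all responses:
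$$R(A)=\{y':Ay'\in C(q),\ \operatorname{supp}y'\subseteq J(A,q)\},$$
because $\rho_F(Ay')\le q\cdot Ay'+\alpha(q)\le q\cdot Ay+\alpha(q)=\rho_F(Ay)$.
- **(R3)** The *tilt* $A\mapsto A+\mathbf 1c^\top$ adds $c\cdot y$ to the follower's utility.

Under strict concavity modulo translations, (R2) shows that all responses in $R(A)$ have the same reward vector. *Active-tie independence* requires that, at every $x$, the columns in $J(A(x),q)$ be affinely independent for some certificate $q$. The two conditions together make every response unique (Sinha, 2026, Theorem 1).

**Generic Games.** We fix $\rho_L,\rho_F,n_L,n_F,K$ and let the payoffs range over the open unit cube. A property is *generic* if it holds on a countable intersection of dense open sets. "Almost every" refers to Lebesgue measure.

A utility is *definable* if it is definable in an o-minimal expansion of the real field. The field with exponentiation is one (Wilkie, 1996), so every utility named in this paper is definable. The boundary of a definable open set is null (van den Dries, 1998).

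We also use parametric transversality: if a smooth map $\Psi(u,\xi)$ is a submersion, then $0$ is a regular value of $\Psi(u,\cdot)$ for almost every $u$ (Guillemin and Pollack, 1974).

## 4 Generic Inducibility

We begin with an example in which strict concavity does not help and perturbing the payoffs does not help either.

**Example 1 (A robust gap under entropic utility).** There are two equally likely samples, both players are entropic, and $x=(p,1-p)$. The follower's three actions give it the rewards
$$(3/4,\,1/4),\qquad(1/4,\,3/4),\qquad(3/8+p/4)\,\mathbf 1.$$
Every best response has $y_1=y_2$. Moreover, $y_3=0$ for $p<1/2$, $y_3=1$ for $p>1/2$, and $y_3$ is arbitrary at $p=1/2$. The leader receives $(3/4,1/4)$ under action 3 and $(1/4,3/4)$ otherwise. Thus $V^+=1/2$, attained at $y_3=1/2$, while $V^-=\rho_L(3/4,1/4)<1/2$.

In a nearby game, $y_3$ still passes from near $0$ to near $1$ as $p$ increases, so some best response has $y_3=1/2$. Tied columns lie on a line, so every commitment also has a best response that uses at most two actions. Since $y_1\approx y_2$, that response has $y_3$ near $0$ or $1$. The gap therefore persists.

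Here the follower's strategy has two degrees of freedom, while its utility curves in only one direction. The following definition counts such directions for an arbitrary utility.

**Definition 1 (Curvature rank).** Let $\Gamma=\{(z,q):z\in(0,1)^K,\ q\in\partial\rho(z)\}$. The *curvature rank* of $\rho$ is the largest integer $r$ such that the pairs with $\operatorname{codim}C(q)\ge r$ are dense in $\Gamma$.

Density is taken among pairs $(z,q)$ rather than rewards $z$, because an optimizing follower can remain at a kink of $\rho$ for an open set of payoffs. We always have $0\le r\le K-1$.

**Proposition 1 (Ranks of standard utilities).** *Let $K\ge2$.*

1. *Piecewise linear utilities, including expectation, CVaR and mean-semideviation, have rank $0$.*
2. *Utilities that are strictly concave modulo translations have rank $K-1$.*
3. *Coherent utilities have rank at most $K-2$. Equality holds for mean–standard deviation $\mathbb E[z]-\gamma\operatorname{sd}(z)$ with $0<\gamma\le\min_k\sqrt{p_k}$.*
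4. *For uniform $p$ and $1/K<\beta<1$, the entropic value-at-risk $\min\{q\cdot z:\mathrm{KL}(q\|p)\le\log(1/\beta)\}$ of Ahmadi-Javid (2012) has rank $\min\{\lfloor\beta K\rfloor,K-2\}$.*

To obtain inducibility, we first allow the payoffs to move instead of the commitment. Call $y\in R(A)$ *selectable at $A$* if, for every neighborhood $Y$ of $y$, there are matrices $A'$ arbitrarily close to $A$ with $R(A')\subseteq Y$.

**Lemma 1.** *Let $\rho_F$ have rank $r$, and let $A$ have entries in $(0,1)$. A response $y\in R(A)$ is selectable if it is an extreme point of $R(A)$, or if $|\operatorname{supp}y|\le r+1$.*

In a generic game, the leader can reproduce the effect of these perturbations.

**Lemma 2.** *For generic follower payoffs, the commitments with a unique response are dense, and $(x,y)$ is inducible whenever $y$ is selectable at $A(x)$. If $\rho_F$ is definable, this also holds for almost all follower payoffs.*

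**Lemma 3.** *The games with exactly one optimistic pair form a generic set of full measure.*

The converse direction uses the fact that few distributions have large contact sets.

**Lemma 4 (Anderson and Klee, 1952).** *The set of $q$ with $C(q)\ne\emptyset$ and $\operatorname{codim}C(q)\le s$ is covered by countably many Lipschitz images of subsets of $\mathbb R^s$.*

**Theorem 1 (Characterization of generic inducibility).** *Let $\rho_L,\rho_F$ be convex-risk utilities, let $\rho_F$ have rank $r$, and let $n_L,n_F\ge2$.*

*(a) If $n_F\le r+1$, then in a generic game every best response to every commitment is inducible.*

*(b) If $\rho_L$ is risk-neutral, then in a generic game the optimistic pair is unique and inducible.*

*(c) If neither condition holds, then $V^+>V^-$ on a nonempty open set of games. No optimistic pair of these games is inducible.*

*If $\rho_F$ is definable, (a) and (b) also hold for almost every game.*

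*Proof.* Part (a) follows from Lemmas 1 and 2. For (b), let $(x,y)$ be the unique optimistic pair given by Lemma 3. It makes $y$ the unique maximizer of the affine function $U_L(x,\cdot)$ on $BR(x)$. Hence $y$ is an extreme point, and Lemmas 1 and 2 apply.

For (c), put $d=r+2\le n_F$. We first work with $d$ follower actions.

*Step 1: a segment of best responses.* By maximality of $r$, there is a nonempty relatively open set $\Omega\subseteq\Gamma$ on which $\operatorname{codim}C(q)\le r$. By density, $\Omega$ contains a pair $(z_0,q_0)$ with codimension exactly $r$. After moving $z_0$ slightly, we may assume that it lies in the relative interior of $C(q_0)$.

Let $L$ be the direction space of $C(q_0)$. Since $\mathbf 1\in L$ and $q_0\cdot\mathbf 1=1$, we can choose small vectors $w_3,\dots,w_d$ orthogonal to $q_0$ that form a basis of $\mathbb R^K/L$. Define $A$ by
$$Ae_1=Ae_2=z_0-\tfrac12\sum_{j\ge3}w_j,\qquad Ae_j=z_0+w_j\quad(j\ge3).\tag{1}$$
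Then $Ay=z_0+\sum_{j\ge3}\big(y_j-\tfrac{y_1+y_2}{2}\big)w_j$, and $q_0$ certifies the uniform strategy. By (R2), $R(A)$ is the segment
$$\sigma=\{y:y_j=1/d\text{ for all }j\ge3\},$$
and $Ay=z_0$ on $\sigma$.

The certificate is unique. Indeed, any certificate $q$ ties all columns, which forces $q\cdot w_j=0$ for every $j$. It is also a supergradient at a relative interior point of $C(q_0)$, so $q-q_0$ is orthogonal to $L$. Hence $q=q_0$.

By (R1), (R2) and compactness, $A$ has a convex open neighborhood $\mathcal N$ with the following property. If $A'\in\mathcal N$ and $q$ certifies $y\in R(A')$, then $(A'y,q)\in\Omega$ and $y$ is within $1/(4d)$ of $\sigma$ in the maximum norm.

*Step 2: some best response is near an end of the segment.* Let $A'\in\mathcal N$, and suppose that every response in $R(A')$ has full support. By (R1), the same holds for $A'+\mathbf 1c^\top$ for all small $c\in T$. A certificate $q$ for this matrix ties all columns. Therefore
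$$c=-\Pi_TA'^\top q,\qquad\operatorname{codim}C(q)\le r,$$
where $\Pi_T$ is the orthogonal projection onto $T$. By Lemma 4, such vectors $c$ form a null subset of the $(r+1)$-dimensional space $T$. They cannot fill a neighborhood of $0$, which is a contradiction.

Thus some $y\in R(A')$ has a zero coordinate. Being close to $\sigma$, it has $y_1y_2=0$ and $y_1+y_2\ge3/(2d)$. With $\ell=d(e_1-e_2)$, we obtain $|\ell\cdot y|\ge1$.

*Step 3: the follower's payoffs.* Set $A_1=A+\eta\mathbf 1\ell^\top$ and $A_i=A-\eta\mathbf 1\ell^\top$ for $i\ge2$, with $\eta>0$ small enough that these matrices lie in $\mathcal N$. Give the remaining $n_F-d$ actions payoffs below every entry of these matrices. Those actions are never played, in this game or in nearby games.

The function $\ell\cdot y$ ranges over $[-2,2]$ on $\sigma$. By (R3), it is therefore at least $2$ on $BR(e_1)$ and at most $-2$ on $BR(e_2)$. In all nearby games it remains positive on $BR(e_1)$ and negative on $BR(e_2)$.

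The commitments at which it is positive on all of $BR(x)$, and those at which it is negative on all of $BR(x)$, form disjoint nonempty open sets. Since $\Delta_L$ is connected, some commitment lies in neither. Using convexity of $BR(x)$ and Step 2, we conclude that in all nearby games:

- (i) some commitment has a best response with $\ell\cdot y=0$;
- (ii) every commitment has a best response with $|\ell\cdot y|\ge1$.

*Step 4: the leader's payoffs.* Choose $z\in(0,1)^K$ at which $\rho_L$ is not locally affine. There are arbitrarily small $b$ with
$$\rho_L(z+b)+\rho_L(z-b)<2\rho_L(z),$$
since otherwise a supergradient inequality at $z$ would be an equality near $z$. Subtracting a small multiple of $\mathbf 1$ from $b$ makes the two terms on the left equal.

The concave function $\varphi(t)=\rho_L(z+tb)$ then satisfies $\varphi(t)\le\varphi(0)-\delta$ for all $|t|\ge1$, where $\delta=\varphi(0)-\varphi(1)>0$. Set $B_i=z\mathbf 1^\top+b\ell^\top$ for every $i$, so that $U_L(x,y)=\varphi(\ell\cdot y)$. Changing these payoffs by less than $\delta/3$ changes $U_L$ by less than $\delta/3$. Hence (i) and (ii) give $V^+-V^-\ge\delta/3$ on a neighborhood of the game. ∎

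For example, consider ten follower actions, uniform samples, and a leader who is not risk-neutral. Generic inducibility requires $K\ge10$ under entropic utility, $K\ge11$ under mean–standard deviation, and $K\ge180$ under entropic value-at-risk at level $0.05$. Under CVaR, no number of samples suffices.

For strictly concave utilities we can also identify the inducible responses when samples are scarce.

**Corollary 1 (The pessimistic value).** *Let $\rho_F$ be strictly concave modulo translations. In a generic game, $y\in BR(x)$ is inducible at $x$ if and only if $|\operatorname{supp}y|\le K$. Moreover,*
$$V^-=\max\{U_L(x,y):y\in BR(x),\ |\operatorname{supp}y|\le K\}.$$
*If $\rho_F$ is definable, this also holds for almost every game.*

The mixed-integer formulation of Sinha (2026) has one binary variable for each follower action. Bounding their sum by $K$ therefore computes $V^-$ in almost every game with an entropic follower.

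## 5 An Explicit Condition for Inducibility

Theorem 1 does not say which games are exceptional. For strictly concave utilities, the exceptions lie in an explicit set that does not depend on the utility.

**Definition 2 (Nondegeneracy).** The follower's payoffs are *degenerate* if there are $x\in\Delta_L$, $v\in T\setminus\{0\}$ and $q\in\mathbb R^K\setminus\{0\}$ such that

1. $A(x)v=0$;
2. $(A(x)^\top q)_j$ is the same for all $j\in\operatorname{supp}v$; and
3. $q\cdot A_iv=0$ for all $i\in\operatorname{supp}x$.

Otherwise they are *nondegenerate*.

These equations say that the trilinear form $q\cdot A(x)v$, restricted to the supports of $x$ and $v$, has a nontrivial critical point. This is the degeneracy that defines Cayley's hyperdeterminant. The entropic counterexample of Sinha (2026, Example 2) is degenerate, with $x=(1/2,1/2)$ and $v=q=(1,-1)$.

**Lemma 5.** *Nondegenerate payoffs form an open set of full measure. For such payoffs and every set $I$ of leader actions,*
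$$Z_I=\{(x,v):\operatorname{supp}x=I,\ v\in T,\ \|v\|=1,\ A(x)v=0\}$$
*is empty or a manifold of dimension $|I|+n_F-K-3$.*

**Theorem 2 (Inducibility in nondegenerate games).** *Let $K\ge n_F$, and let the follower's payoffs be nondegenerate. For every $\rho_F$ that is strictly concave modulo translations, every best response to every commitment is inducible.*

No smoothness or definability is assumed. The proof takes a commitment whose response set has dimension $k\ge1$ and builds a $k$-parameter family of nearby commitments. Lemma 5 lets the family avoid all commitments with response sets of dimension $k$ or more. A fixed-point argument then finds a member with a response near the desired one.

## 6 Unique Responses and Equilibrium Computation

Uniqueness at every commitment is more than the leader needs. The next result separates it from uniqueness at the optimum.

**Theorem 3 (Two thresholds for uniqueness).** *Let $\rho_F$ be strictly concave modulo translations, let $\rho_L$ be any convex-risk utility, and let $n_L,n_F\ge2$.*

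*(a) If $K\ge n_L+n_F-2$, every nondegenerate game satisfies active-tie independence. If $K<n_L+n_F-2$, there is a nonempty open set of games in which some commitment has several best responses, so active-tie independence fails.*

*(b) If $\rho_F$ is also $C^\infty$ and $K\ge n_F$, almost every game has exactly one optimistic pair $(x^*,y^*)$, and $BR(x^*)=\{y^*\}$. In particular, a pessimistic equilibrium exists and coincides with the optimistic one.*

By Theorem 1(c), the bound in (b) cannot be lowered for any leader who is not risk-neutral.

Let $\mathcal H$ denote Shannon entropy, and let $y_\tau(x)$ maximize $U_F(x,y)+\tau\mathcal H(y)$. The gradient method of Sinha (2026) optimizes $\Phi_\tau(x)=U_L(x,y_\tau(x))$. Its guarantee assumes that a global maximizer is found and that active-tie independence holds. The second assumption can be dropped in almost every game with enough samples.

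**Corollary 2 (Convergence of entropy smoothing).** *Under the assumptions of Theorem 3(b), almost every game has the following property. If $x_\tau$ is a global maximizer of $\Phi_\tau$ for each $\tau>0$, then*
$$\lim_{\tau\to0}\ \min_{y\in BR(x_\tau)}U_L(x_\tau,y)=V^+.$$

## 7 Conclusion

Whether optimistic tie-breaking is generically justified in a CUSG is decided by the leader's risk neutrality and by one integer attached to the follower's utility. For an entropic follower, the relevant requirement is one sample per follower action. Our genericity statements let all payoffs vary. Structured families such as security games form null sets, and their thresholds require a separate analysis.

## A Missing Proofs

**Proof of Proposition 1.** A piecewise linear utility is affine on some open subset of the cube. The pairs over that subset have full-dimensional contact sets, which proves (1). In (2), every nonempty contact set is a line.

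For a coherent utility, $C(q)$ is a cone. The pairs with nonconstant $z$ form an open set on which $C(q)$ contains both $z$ and $\mathbf 1$, so $r\le K-2$. For mean–standard deviation, the bound on $\gamma$ ensures monotonicity. Standard deviation is a Euclidean norm on $\mathbb R^K/\mathbb R\mathbf 1$, and it is linear on $C(q)$. Hence $C(q)$ lies in a ray modulo constants and has dimension at most $2$. This proves (3).

In (4), the constraint reads $\mathcal H(q)\ge\log(\beta K)$, so $|\operatorname{supp}q|\ge\beta K$. Put $s=\lfloor\beta K\rfloor$. By Slater's condition, a minimizer $q$ for $z$ minimizes $q\cdot z-t\mathcal H(q)$ over $\Delta_K$ for some $t\ge0$, with $t=0$ if the constraint is slack. If $t>0$, then $q_k\propto e^{-z_k/t}$. This leaves two types of distribution.

- *Type I:* $q$ has full support and the constraint is tight. Then $C(q)\subseteq\operatorname{span}\{\mathbf 1,\log q\}$, which has codimension at least $K-2$.
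- *Type II:* any other feasible $q$. Then $C(q)$ consists of the $z$ that are minimal on $\operatorname{supp}q$, and has codimension $|\operatorname{supp}q|-1$.

Take $q$ uniform on $s+1$ coordinates and $z$ minimal exactly on those coordinates. Nearby pairs have a slack constraint and the same support, so $r\le s$. Part (3) gives $r\le K-2$.

Conversely, every pair has codimension at least $\min\{s,K-2\}$, unless $\beta K=s\ge2$ and $q$ is uniform on $s$ coordinates. In that case, raise $z$ slightly outside the support, which makes $q$ the only minimizer. Then perturb $z$ to have a single minimal coordinate. The new minimizers are of Type I and tend to $q$. ∎

**Proof of Lemma 1.** Suppose first that $y$ is the unique maximizer of $c\cdot y$ on $R(A)$. By (R3), every $y'\in R(A+\varepsilon\mathbf 1c^\top)$ with $\varepsilon>0$ satisfies $c\cdot y'\ge c\cdot y$. As $\varepsilon\to0$, the limit points of such responses lie in $R(A)$ and must equal $y$. Thus exposed points are selectable. The selectable points form a closed set, and every extreme point is a limit of exposed points by Straszewicz's theorem (Rockafellar, 1970, Theorem 18.6).

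Now let $S=\operatorname{supp}y$ have at most $r+1$ elements, and let $q$ certify $y$. Choose $(z',q')\in\Gamma$ near $(Ay,q)$ with $\operatorname{codim}C(q')\ge r$. Let $L$ be the direction space of $C(q')$.

Since $y\notin T_S$ and $\dim T_S\le\operatorname{codim}L$, there is a matrix $A'$ near $A$ such that $A'y=z'$ and the induced map $T_S\to\mathbb R^K/L$ is injective. Put $A''=A'+\mathbf 1c^\top$, where
$$c_j=(A^\top q)_j-(A'^\top q')_j-\varepsilon\mathbf 1_{\{j\notin S\}}$$
and $\varepsilon>0$ is small. Then $A''$ is near $A$, $J(A'',q')=S$, and $A''y\in C(q')$. Hence $q'$ certifies $y$ at $A''$.

By (R2), any $y'\in R(A'')$ satisfies $y'-y\in T_S$ and $A''(y'-y)\in L$. Since $\mathbf 1\in L$, this gives $A'(y'-y)\in L$, and so $y'=y$. ∎

**Proof of Lemma 2.** Let $u=(A_i)_i$ denote the follower's payoffs. For a fixed $x$, the set of $u$ with a unique response at $x$ is a $G_\delta$ by (R1). It also has full measure. To see this, apply a common tilt $c$ to all $A_i$. The follower's optimal value is convex in $c$, and every best response is a subgradient. A convex function is differentiable almost everywhere, and Fubini's theorem applies.

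Let $X$ and $Y$ range over intersections of $\Delta_L$ and $\Delta_F$ with open rational balls. The sets
$$E_{X,Y}=\{u:BR(x)\subseteq Y\text{ for some }x\in X\}$$
are open, so their boundaries are nowhere dense. If $\rho_F$ is definable, these boundaries are also null. Take $u$ outside all of these countably many boundaries, and with a unique response at every rational commitment.

Let $y$ be selectable at $A(x)$, and let $(x,y)\in X\times Y$. There are matrices $A'$ arbitrarily near $A(x)$ with $R(A')\subseteq Y$. Adding $A'-A(x)$ to every $A_i$ shows that $u$ lies in the closure of $E_{X,Y}$. Since $u$ is not on the boundary, $u\in E_{X,Y}$.

The set $\{x'\in X:BR(x')\subseteq Y\}$ is therefore nonempty and relatively open. It contains a rational commitment, at which the response is unique. Shrinking $X$ and $Y$ proves inducibility. ∎

**Proof of Lemma 3.** Fix the follower's payoffs. The set of optimistic pairs is upper semicontinuous in the leader's payoffs, so uniqueness is a $G_\delta$ condition. Adding $a_i+b_j$ to the leader's payoff at $(i,j)$ in every sample adds $a\cdot x+b\cdot y$ to $U_L$. The value $V^+$ is convex in $(a,b)$, and every optimistic pair is a subgradient. Hence uniqueness holds for almost all leader payoffs, and therefore for generic ones.

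The set of exceptional games is Borel. Indeed, $V^+$ is upper semicontinuous in the game. Also, the existence of two best-response pairs at distance at least $1/k$, both of value at least $s$, is a closed condition on the game and $s$. Fubini's theorem and its category analogue, the Kuratowski–Ulam theorem, complete the proof. ∎

**Proof of Lemma 4.** We include the short argument. If $z\in C(q)$ and $z'\in C(q')$, concavity gives $(q-q')\cdot(z-z')\le0$. Hence
$$\|q-q'\|^2+\|z-z'\|^2\le\|(q-z)-(q'-z')\|^2,\tag{2}$$
so both $q$ and $z$ are Lipschitz functions of $q-z$.

If $\dim C(q)\ge K-s$, the convex set $q-C(q)$ has a projection onto $K-s$ coordinates with nonempty interior. It therefore contains a point with $K-s$ rational coordinates. All such points lie in countably many $s$-dimensional affine spaces. ∎

**Proof of Corollary 1.** The rank is $K-1$, so Lemmas 1 and 2 make every best response with support of size at most $K$ inducible.

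Conversely, the columns in the support of a unique response are affinely independent. Otherwise the follower could move without changing its reward vector. By (R2), these columns lie in a hyperplane of $\mathbb R^K$, so there are at most $K$ of them. This bound passes to limits.

Finally, commitments with unique responses are dense by Lemma 2. Passing to a limit shows that every commitment has an inducible response. Thus $V^-$ is at most the maximum of $U_L$ over inducible pairs. The reverse inequality was noted in Section 3. ∎

**Proof of Lemma 5.** The degenerate set is closed. Given a convergent sequence of degenerate payoffs, normalize $v$ and $q$ and pass to a convergent subsequence of triples. The limiting triple satisfies Definition 2 because supports can only shrink.

Fix sets $I$ and $S$ of leader and follower actions. Consider $(x,v)\mapsto A(x)v$ on commitments with support $I$ and unit vectors $v\in T_S$. This map is a submersion when the payoffs are also allowed to vary. Hence $0$ is a regular value for almost all payoffs, simultaneously for all $I$ and $S$.

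At a zero, the image of the differential is
$$\{A(h)v+A(x)w:h\in T_I,\ w\in T_S\}.$$
A degenerate triple with supports $I$ and $S$ supplies a nonzero $q$ orthogonal to this image. Thus almost all payoffs are nondegenerate.

Conversely, take $S$ to contain all follower actions. At a zero, any nonzero $q$ orthogonal to the image gives a degenerate triple. Nondegeneracy therefore makes $0$ a regular value, and $Z_I$ is empty or has dimension $(|I|-1)+(n_F-2)-K$. ∎

**Proof of Theorem 2.** We use induction on $k=\dim BR(x)$, the case $k=0$ being immediate. Let $k\ge1$. Since the inducible pairs form a closed set, we may take $y$ in the relative interior of $BR(x)$. It suffices to approximate $(x,y)$ by best-response pairs whose response sets have dimension below $k$.

Let $N$ be the direction space of $BR(x)$. Each $c\in N$ is supported on $\operatorname{supp}y$ and satisfies $A(x)c=0$. Let $I=\operatorname{supp}x$, and let $Q$ be the compact convex set of certificates at $x$.

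*Step 1: directions that break the tie.* For a unit vector $c\in N$ and $q\in Q$, the functional $h\mapsto q\cdot A(h)c$ is nonzero on $T_I$. Otherwise $(x,c,q)$ would satisfy Definition 2.

For fixed $c$, these functionals form a compact convex subset of $T_I$ that omits $0$. Its point of least norm, $h(c)$, is continuous in $c$ and satisfies
$$q\cdot A(h(c))c>0\qquad\text{for all }q\in Q\text{ and all unit }c\in N.\tag{3}$$
By compactness and the Stone–Weierstrass theorem, we may replace $h$ by a polynomial map $N\to T_I$ that still satisfies (3).

*Step 2: avoiding large ties.* Let $\Sigma$ be the semialgebraic set of fully mixed commitments $x'$ for which $A(x')|_T$ has a kernel of dimension at least $k$. Since $K\ge n_F$, Lemma 5 bounds the dimension of the set of zeros $(x',v)$ by $n_L-3$. The fibers over $\Sigma$ have dimension at least $k-1$, so $\dim\Sigma\le n_L-k-2$.

Let $D$ be the closed unit ball of $N$. For each $t>0$, the set $\Sigma-t\,h(D)$ has dimension at most $n_L-2$, which is less than $\dim\Delta_L$. We can therefore choose a fully mixed $x_t$ outside it with $\|x_t-x\|\le t^2$.

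For small $t$, all the commitments
$$x_t(c)=x_t+t\,h(c),\qquad c\in D,$$
are fully mixed, because $h(c)$ is supported on $I$. They also lie outside $\Sigma$. All best responses to a commitment share one reward vector, so $\dim BR(x_t(c))<k$.

*Step 3: reaching the response.* Apply Kakutani's theorem on $D\times\Delta_F$ to
$$(c,y')\mapsto\Big(\arg\max_{c'\in D}\,c'\cdot(y-y')\Big)\times BR(x_t(c)).$$
A fixed point $(c_t,y_t)$ has $y_t\in BR(x_t(c_t))$ and $\Pi_N(y-y_t)=\lambda_tc_t$, where $\lambda_t\ge0$ and $\|c_t\|=1$ if $\lambda_t>0$. Let $q_t$ certify $y_t$. Along a subsequence with $t\to0$, we have $c_t\to c$, $\lambda_t\to\lambda$, $y_t\to\bar y\in BR(x)$ and $q_t\to q\in Q$. It follows that $y-\bar y=\lambda c$.

Suppose $\lambda>0$, so that $\|c\|=1$. The vector $y_t+\lambda c$ is a feasible strategy for small $t$. Its coordinates in $\operatorname{supp}y$ tend to positive limits, and its other coordinates are those of $y_t$. Since $q_t$ is a certificate and $A(x)c=0$,
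$$0\ge q_t\cdot A(x_t(c_t))c=t\,q_t\cdot A(h(c_t))c+O(t^2).$$
Dividing by $t$ and taking the limit contradicts (3). Hence $\bar y=y$, which completes the induction. ∎

**Proof of Theorem 3.** *(a)* If $K\ge n_L+n_F-2$, Lemma 5 shows that every $Z_I$ is empty. The columns of $A(x)$ are then affinely independent for every $x$, which gives active-tie independence.

Now let $K\le n_L+n_F-3$. If $n_F>K$, then $n_F\ge r+2$. Steps 1–3 in the proof of Theorem 1 do not involve the leader's utility, and their conclusions (i) and (ii) give several responses at one commitment.

If $n_F\le K$, choose any $(z_0,q_0)\in\Gamma$ and small linearly independent vectors $w_3,\dots,w_{n_F}$ orthogonal to $q_0$. Define $A$ by (1) with $d=n_F$. Since $C(q_0)$ is a line parallel to $\mathbf 1$, we again have $R(A)=\sigma$. Moreover, $A(T)$ is the span of the $w_j$.

Because $n_L-1\ge K-(n_F-2)$, we can choose small vectors $g_1,\dots,g_{n_L}$ that sum to zero and, together with the $w_j$, span $\mathbb R^K$. Put $A_i=A+g_ie_1^\top$. The map $(x,v)\mapsto A(x)v$ vanishes at the uniform commitment and $v=e_1-e_2$, and its differential there is onto. By the implicit function theorem, every nearby game has a nearby zero $(x,v)$.

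Any $y\in BR(x)$ is close to $\sigma$. Thus $y_j>0$ for $j\ge3$, and at least one of $y_1,y_2$ is positive. Since $v_1>0>v_2$, one of $y\pm\varepsilon v$ is feasible for small $\varepsilon>0$. It has the same reward vector as $y$, so it is a second best response.

*(b)* By Lemma 3, it remains to exclude ties at an optimistic commitment. The games with such a tie form a Borel set, by the argument in that lemma. Fix a set $I$ of leader actions and sets $S\subseteq J$ of follower actions with $|J|\ge2$. Let $P$ be the manifold of profiles with supports $I$ and $S$. Define
$$G(x,y)=\Pi_{T_J}A(x)^\top\nabla\rho_F(A(x)y),\qquad M=\{(x,y)\in P:G(x,y)=0\},$$
$$Z=\{(x,y,v):(x,y)\in M,\ v\in T_J,\ \|v\|=1,\ A(x)v\in\mathbb R\mathbf 1\}.$$

*Step 1: ties have positive codimension.* A common tilt by $c\in T_J$ adds $c$ to $G$ and leaves $A(x)v$ unchanged modulo $\mathbf 1$. Adding $gv^\top$ to every $A_i$ changes $A(x)v$ by an arbitrary vector $g$. The equations defining $M$ and $Z$ are therefore submersions when the payoffs vary. For almost all follower payoffs, $M$ and $Z$ are manifolds, and $Z$ is empty or satisfies
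$$\dim Z=\dim M+(|J|-2)-(K-1)<\dim M.\tag{4}$$
The inequality uses $|J|\le n_F\le K$. Fix such payoffs for all of the finitely many triples $(I,S,J)$.

*Step 2: an optimal tie is a stationary point.* Let $(x,y)$ be an optimistic pair, and suppose $x$ has a second best response $y'$. Take $I$ and $S$ to be the supports of $x$ and $y$. Take $J$ to be the tied set of the certificate $\nabla\rho_F(A(x)y)$. Normalizing $y'-y$ gives a vector $v$ with $(x,y,v)\in Z$.

Near $(x,y)$, actions outside $J$ remain strictly worse, so all nearby points of $M$ are best-response pairs. Thus $(x,y)$ is a local maximum of $U_L$ on $M$.

The directional derivative of $\rho_L$ is the minimum over its compact convex superdifferential. Separation therefore gives $q\in\partial\rho_L(B(x)y)$ such that the gradient of $q\cdot B(x)y$ in $(x,y)$ is normal to $M$. Call a point of $Z$ *stationary* if such a $q$ exists.

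*Step 3: stationary points in $Z$ are exceptional.* Fix any leader payoffs $B$. Add $w_k+a_i+b_j$ to the payoff at sample $k$ and actions $(i,j)$, where $(w,a,b)\in\mathbb R^K\times T_I\times T_S$. If the resulting game has a stationary point $(x,y,v)\in Z$, then
$$w=z-B(x)y,\qquad(a,b)=\nu-\Pi_{T_I\times T_S}\nabla_{x,y}\big(q\cdot B(x)y\big),$$
where $q\in\partial\rho_L(z)$ and $\nu$ is normal to $M$ within $T_I\times T_S$.

By (2), applied to $\rho_L$, the pair $(z,q)$ is a Lipschitz function of $q-z\in\mathbb R^K$. These parameters $(w,a,b)$ therefore lie in a locally Lipschitz image of a subset of a manifold of dimension
$$K+\dim Z+(\dim P-\dim M).$$
By (4), this is less than $K+\dim P$, the dimension of the parameter space. Hence they form a null set.

The leader payoffs that admit a stationary point in $Z$ form a $\sigma$-compact set, and Fubini's theorem shows that this set is null. Taking the union over $(I,S,J)$ and integrating over the follower's payoffs proves (b). ∎

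**Proof of Corollary 2.** Take a game satisfying the conclusion of Theorem 3(b). Since $0\le\mathcal H\le\log n_F$, the response $y_\tau(x)$ is within $\tau\log n_F$ of the follower's optimal utility at every $x$. Consequently, every limit point of $(x_\tau,y_\tau(x_\tau))$ as $\tau\to0$ is a best-response pair.

The same bound and $BR(x^*)=\{y^*\}$ give $y_\tau(x^*)\to y^*$. Thus $\Phi_\tau(x_\tau)\ge\Phi_\tau(x^*)\to V^+$, and every limit point is an optimistic pair. That pair is unique, so $x_\tau\to x^*$. By (R1), all responses in $BR(x_\tau)$ converge to $y^*$, and continuity of $U_L$ gives the claim. ∎
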